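\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
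\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On the Boundary Conditions Selected by Hermitian Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boull\'e and Colbrook proved that Hermitian Dynamic Mode Decomposition (DMD) recovers the spectral measures of a self-adjoint operator. When a generator is sampled on a window of state space, with a dictionary that obeys no boundary condition, the data come instead from the adjoint of a symmetric operator $S$. We determine exactly how far their theorem extends to this setting, taking the large-data limit first. The spectral measures converge for every dictionary that approximates the domains of $S$ and $S^*$ in graph norm if and only if $S$ is maximal symmetric, or is semibounded with finite deficiency indices. In the second case, the limit is the Friedrichs extension. For every other $S$, one such dictionary has the spectral measures of all self-adjoint extensions of $S$ as limit points. Divergence also occurs for polynomial dictionaries on a ball, for every smooth vector field that is nowhere orthogonal to some diameter. In the limit, a trajectory that leaves through one end of such a diameter re-enters at the other, with a sign set by the parity of the degree. For a classical harmonic oscillator observed on a disc whose boundary passes through the equilibrium, both limits are supported on even multiples of the true frequency.
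\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $b$ be a smooth vector field on $\R^d$, and suppose that the system
\begin{equation}\label{eq:system}
\dot x=b(x)
\end{equation}
is known only through data collected at points $x^{(1)},\dots,x^{(M)}$ of a bounded open set $\Omega$. We call $\Omega$ the \textit{window}. It may be the field of view of an experiment or the box of a simulation, and trajectories are free to enter and leave it.

\textit{Extended Dynamic Mode Decomposition} (EDMD) uses such data to approximate the Koopman operator, or its generator $b\cdot\nabla$, on the span of a finite dictionary \cite{williams,klus}. Its convergence is studied in \cite{korda,llamazares}. If the system preserves volume, then $-ib\cdot\nabla$ is formally self-adjoint, and one would like the approximation to share this property. \textit{Hermitian DMD} imposes it as a constraint \cite{baddoo,drmac}. Boull\'e and Colbrook \cite{BC} observed that the constraint amounts to taking the Hermitian part of the Galerkin matrix. They proved that the resulting spectral measures converge weakly if the operator is self-adjoint and the dictionary lies in its domain and satisfies a core condition.

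A window breaks these hypotheses. A differential expression on $\Omega$ generally needs a boundary condition to become self-adjoint, and polynomials or Gaussians obey none. This already happens in the experiment of \cite[Section 5]{BC}, where a Schr\"odinger operator is sampled on a square. Hermitian DMD still returns a self-adjoint matrix, so it must supply a boundary condition of its own. We ask which one, and whether the choice settles down as the dictionary grows. As in \cite{BC}, we always take the limit $M\to\infty$ first.

We give two answers. Theorem~\ref{thm:class} treats an arbitrary closed symmetric operator $S$, with dictionaries that approximate the domains of $S$ and $S^*$ in graph norm. Convergence for all such dictionaries holds for exactly two classes: maximal symmetric operators, and semibounded operators with finite deficiency indices. For any other $S$, there is a single dictionary whose limit points exhaust the self-adjoint extensions of $S$, including those that act in larger Hilbert spaces. For a volume-preserving flow on a smooth window, convergence for all such dictionaries is therefore equivalent to invariance of the window.

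Theorem~\ref{thm:ball} shows that the failure needs no special dictionary. Let $\Omega$ be a ball centered at the origin, use all polynomials of degree at most $N$, and suppose that $b$ is nowhere orthogonal to the diameter from $-\omega$ to $\omega$. As $N\to\infty$, Hermitian DMD reinserts at $-\omega$ whatever leaves at $\omega$, with the sign $(-1)^N$. One such diameter makes the spectral measures diverge for an open dense set of observables. For a rotation observed on an off-center disc, we compute both limits. There, unconstrained EDMD is exact, while Hermitian DMD converges along each parity to a flow on the projective plane.

Several earlier works are close to ours. Levitin and Shargorodsky \cite{LS} showed that badly chosen trial spaces can produce arbitrary spurious spectrum for a self-adjoint operator that is unbounded above and below; see also \cite{BMT}. We borrow their idea of enlarging a given trial space by high-energy vectors. Fischer, Burgarth and Lonigro \cite{FBL} proved that truncations of a semibounded Hamiltonian converge to the Friedrichs extension of its restriction to the span of the basis. In their setting the operator is symmetric on that span. In ours it is not, and the symmetrized form need not be bounded below, even when $S$ is. Ashhab et al.\ \cite{ashhab} found that even and odd truncations of generalized squeezing Hamiltonians select different self-adjoint extensions. Jumps of trajectories across a truncation in phase space are known in quantum Zeno dynamics \cite{raimond,cunden}. These last results concern particular operators with one degree of freedom. To our knowledge, both the classification and the antipodal boundary condition for general vector fields in dimension $d\geq2$ are new.

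Section~\ref{sec:prelim} collects facts about symmetric operators, and Section~\ref{sec:hdmd} sets up Hermitian DMD on a window. The classification is proved in Section~\ref{sec:class} and the result for polynomials in Section~\ref{sec:ball}. Section~\ref{sec:examples} works out the rotation and identifies the limit of the experiment in \cite{BC}.

\section{Preliminaries}\label{sec:prelim}

We first describe the operator that a window produces, and then the measures that can serve as its spectral measures.

\subsection{Generators on a window}

Throughout, $\cH$ is a separable, infinite-dimensional, complex Hilbert space, with inner product linear in the first argument. The operator $S$ is closed, densely defined and symmetric, and $T=S^*$. We give $\cD(T)$ the graph norm, in which $\cD(S)$ is closed. The \textit{deficiency indices} of $S$ are $\dim\ker(T\mp i)$. We call $S$ \textit{maximal symmetric} if at least one of them is zero, and \textit{semibounded} if $S$ or $-S$ is bounded below. If $S\geq1$, both indices equal $\dim\ker T$.

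In applications, $\cH=L^2(\Omega)$ and $S$ is the closure of a formally self-adjoint differential expression on $C_c^\infty(\Omega)$. Then $T$ is the same expression with no boundary condition. For \eqref{eq:system}, we take the expression
\begin{equation}\label{eq:L}
-iL,\qquad L=b\cdot\nabla+\tfrac12\dv b.
\end{equation}
In this case, $H^1_0(\Omega)\subset\cD(S)$ and $H^1(\Omega)\subset\cD(T)$. If $\dv b=0$, then $L$ is the Koopman generator. In general, $-iL$ and $-ib\cdot\nabla$ differ by a bounded skew-adjoint term, which Hermitian DMD discards.

\subsection{Spectral measures of symmetric operators}

Let $\widetilde S$ be a self-adjoint extension of $S$ in a separable Hilbert space $\widetilde\cH\supset\cH$, and let $\mu_g$ be its scalar spectral measure with respect to $g\in\cH$. We call $\mu=(\mu_g)_{g\in\cH}$ a \textit{Naimark family} of $S$. We use two theorems of Naimark \cite[Appendix I]{AG}.
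\begin{enumerate}[label=(N\arabic*)]
\item A positive operator-valued measure on $\R$ with total mass $I$ is the compression to $\cH$ of the spectral measure of a self-adjoint operator in a separable space containing $\cH$.
\item The operator $S$ has at least one Naimark family. It has exactly one if and only if it is maximal symmetric.
\end{enumerate}

We say that families \textit{converge} if the measures converge weakly for every $g$. All families in this paper satisfy
\begin{equation}\label{eq:TV}
\|\mu_g-\mu_{g'}\|_{\mathrm{TV}}\leq(\|g\|+\|g'\|)\|g-g'\|.
\end{equation}
Fix a dense sequence $g_1,g_2,\dots$ in the unit ball of $\cH$, and let $d_{\mathrm{BL}}$ be the bounded Lipschitz distance between measures. By \eqref{eq:TV}, convergence of families is convergence in the separable metric
\begin{equation}\label{eq:metric}
\dist(\mu,\nu)=\sum_{l\geq1}2^{-l}d_{\mathrm{BL}}(\mu_{g_l},\nu_{g_l}).
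\end{equation}

The next lemma adapts the standard graph criterion for strong resolvent convergence \cite[Section VIII.7]{RS} to symmetric operators.

\begin{lemma}\label{lem:graph}
Let $H_N$ be self-adjoint operators on finite-dimensional spaces $V_N\subset\cH$, with orthogonal projections $P_N$. Let $\mu_{g,N}$ be the spectral measure of $H_N$ with respect to $P_Ng$. Let $A$ be densely defined, and suppose that for each $f\in\cD(A)$ there are $u_N\in V_N$ with
\begin{equation}\label{eq:graph}
u_N\to f,\qquad H_Nu_N\to Af.
\end{equation}
Then $A$ is symmetric, and every subsequence of the families $(\mu_{g,N})_g$ has a further subsequence that converges to a Naimark family of $\overline A$. If $\overline A$ is maximal symmetric, the whole sequence converges.
\end{lemma}

\begin{proof}
Condition \eqref{eq:graph} implies that $A$ is symmetric and that $P_N\to I$ strongly. The measures $\mu_{u_N,N}$ have second moments $\|H_Nu_N\|^2\to\|Af\|^2$, so they are tight. By \eqref{eq:TV} and density, $(\mu_{g,N})_N$ is tight for every $g$. A diagonal argument gives a subsequence along which $\mu_{g,N}\to\mu_g$ for all $g$. By polarization and (N1), the $\mu_g$ are spectral measures of a self-adjoint operator $\widetilde A$ in a larger space.

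It remains to show that $\widetilde A$ extends $A$. Since $\mu_{u_N,N}\to\mu_f$, lower semicontinuity of second moments gives $f\in\cD(\widetilde A)$ and $\|\widetilde Af\|\leq\|Af\|$. For $g\in\cH$, let $\nu_N$ be the complex spectral measure of $H_N$ for the pair $u_N$, $P_Ng$. By the Cauchy--Schwarz inequality,
\[
\int_{|\lambda|>R}|\lambda|\dd|\nu_N|\leq\|H_Nu_N\|\,\mu_{g,N}(\{|\lambda|>R\})^{1/2},
\]
which tends to zero as $R\to\infty$, uniformly in $N$. Hence the first moments converge, and $\ip{Af}{g}=\ip{\widetilde Af}{g}$. Thus $Af$ is the projection of $\widetilde Af$ onto $\cH$, and the norm inequality forces $\widetilde Af=Af$. The last claim follows from (N2).
\end{proof}

\section{Hermitian Dynamic Mode Decomposition on a window}\label{sec:hdmd}

Let $\psi_1,\dots,\psi_n\in\cD(T)$ be a basis of a space $V$. From the values of $\psi_k$ and $T\psi_k$ at the data points, one forms quadrature approximations of the matrices
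\[
\mathbf G_{jk}=\ip{\psi_k}{\psi_j},\qquad \mathbf A_{jk}=\ip{T\psi_k}{\psi_j}.
\]
EDMD returns $\mathbf G^{-1}\mathbf A$, and Hermitian DMD returns $\mathbf G^{-1}(\mathbf A+\mathbf A^*)/2$ \cite[Section 3]{BC}. We assume that the quadrature converges and let $M\to\infty$. The Hermitian DMD matrix then represents the self-adjoint operator $H_V$ on $V$ defined by
\begin{equation}\label{eq:form}
\ip{H_Vu}{v}=a(u,v):=\tfrac12\ip{Tu}{v}+\tfrac12\ip{u}{Tv},\qquad u,v\in V.
\end{equation}
The form $a$ is defined on all of $\cD(T)$, and
\begin{equation}\label{eq:interior}
a(u,v)=\ip{Su}{v}=\ip{u}{Tv},\qquad u\in\cD(S),\quad v\in\cD(T).
\end{equation}
We write $\mu_{g,V}$ for the spectral measure of $H_V$ with respect to the projection of $g$ onto $V$, and $\mu_V$ for the corresponding family. For a sequence of spaces $V_N$, we abbreviate to $H_N$ and $\mu_{g,N}$.

\begin{definition}\label{def:adm}
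A sequence of finite-dimensional spaces $V_N\subset\cD(T)$ is \emph{admissible} if, in the graph norm,
\begin{enumerate}[label=\textup{(\alph*)}]
\item every $u\in\cD(T)$ is a limit of vectors $u_N\in V_N$, and
\item every $u\in\cD(S)$ is a limit of vectors $u_N\in V_N\cap\cD(S)$.
\end{enumerate}
\end{definition}

If $S$ is self-adjoint, the two conditions coincide and follow from \cite[Assumption 4.3]{BC}. If the deficiency indices are finite, then (a) implies (b). Indeed, (a) provides vectors in $V_N$ that converge to a basis of the finite-dimensional space $\cD(T)/\cD(S)$. If $u_N\to u\in\cD(S)$, then subtracting a combination of these vectors moves $u_N$ into $\cD(S)$, and the coefficients tend to zero.

\section{A general classification result}\label{sec:class}

We now find all limits of Hermitian DMD along admissible sequences. The operator $S$ in this section is arbitrary and need not come from a dynamical system.

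\subsection{Semibounded operators}

Suppose that $S\geq1$, and let $S_F$ be its Friedrichs extension. Put $\cN=\ker T=(\operatorname{ran}S)^\perp$, with orthogonal projection $P_\cN$. Let $\cQ=\cD(S_F^{1/2})$, with norm $\|S_F^{1/2}\cdot\|$. Recall that $\cD(S)$ is dense in $\cQ$. For $u\in\cD(T)$, set
\[
u_F=S_F^{-1}Tu,\qquad u_0=u-u_F\in\cN,\qquad u_1=P_\cN Tu.
\]
The map $\iota u=(u_F,u_0,u_1)$ is bounded from $\cD(T)$ to $\cX=\cQ\oplus\cN\oplus\cN$. Its range is dense, because $\iota u=(u,0,0)$ for $u\in\cD(S)$, while $\iota(e+S_F^{-1}e')=(S_F^{-1}e',e,e')$ for $e,e'\in\cN$. Define bounded maps $B:\cX\to\cX$ and $J:\cX\to\cH$ by
\[
B(q,e,e')=(q,e'/2,e/2),\qquad J(q,e,e')=q+e.
\]
Then $J\iota u=u$. Since $\ip{Tu}{v}=\ip{u_F}{v_F}_\cQ+\ip{u_1}{v_0}$, we have
\begin{equation}\label{eq:saddle}
a(u,v)=\ip{u_F}{v_F}_\cQ+\tfrac12\ip{u_1}{v_0}+\tfrac12\ip{u_0}{v_1}=\ip{B\iota u}{\iota v}_\cX.
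\end{equation}
Thus $u_1$ acts as a Lagrange multiplier for the constraint $u_0=0$, as in Babu\v ska's treatment of Dirichlet conditions \cite{babuska}.

\begin{lemma}\label{lem:friedrichs}
Suppose that $S$ is semibounded with finite deficiency indices and that $(V_N)$ is admissible. Then \eqref{eq:graph} holds with $A=S_F$.
\end{lemma}

\begin{proof}
After replacing $S$ by $\pm S+c$ with $c\in\R$, we may assume that $S\geq1$. The orthogonal projections $R_N$ of $\cX$ onto $\iota V_N$ converge strongly to $I$. Since $B-I$ has finite rank, the operators $B_N=I+R_N(B-I)R_N$ converge in norm to the invertible operator $B$. They commute with $R_N$ and agree with $R_NB$ on $\iota V_N$.

Let $f\in\cD(S_F)$ and $g=S_Ff$. For large $N$, define $u_N\in V_N$ by $\iota u_N=B_N^{-1}R_NJ^*g$. By \eqref{eq:saddle}, $a(u_N,v)=\ip gv$ for all $v\in V_N$, so $H_Nu_N=P_Ng\to g$. Moreover, $J^*g=(f,P_\cN g,0)$, and hence
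\[
u_N\to JB^{-1}J^*g=J(f,0,2P_\cN g)=f.\qedhere
\]
\end{proof}

\subsection{Prescribing the limit}

In this subsection, we assume that
\begin{equation}\label{eq:flex}
\text{$S$ is not semibounded, or has an infinite deficiency index.}
\end{equation}
The form $a$ can then be changed by perturbations that are almost invisible in $\cH$.

\begin{lemma}\label{lem:small}
Assume \eqref{eq:flex}. Let $Y\subset\cD(T)$ be finite-dimensional and $\sigma=\pm1$. There are $z_n\in\cD(T)$ with $\|z_n\|\to0$, $a(z_n,z_n)\to\sigma$, and $a(z_n,v)\to0$ for all $v\in Y$.
\end{lemma}

\begin{proof}
If $S$ is not semibounded, choose $z_n\in\cD(S)$ with $\ip{Sz_n}{z_n}=\sigma$ and $\|z_n\|\to0$, and use \eqref{eq:interior}. Otherwise, we may assume that $S\geq1$ and $\dim\cN=\infty$. Take a unit vector $e\in\cN$ orthogonal to $v_0$ for all $v\in Y$. Since $\iota$ has dense range, we can choose $z_n$ with
\[
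\|\iota z_n-(0,e/n,\sigma ne)\|_\cX\leq n^{-2}.
\]
The three claims follow from $z_n=J\iota z_n$ and \eqref{eq:saddle}.
\end{proof}

\begin{lemma}\label{lem:realize}
Assume \eqref{eq:flex}. Let $V\subset\cD(T)$ be finite-dimensional, let $\mu$ be a Naimark family of $S$, and let $\delta>0$. There is a finite-dimensional space $V'$ with $V\subset V'\subset\cD(T)$ and $\dist(\mu_{V'},\mu)<\delta$.
\end{lemma}

\begin{proof}
Let $\mu$ come from the extension $\widetilde S$ in $\widetilde\cH$. We first build a finite model of $\widetilde S$ that contains $V$, and then copy it into $\cD(T)$.

Take the first $k$ terms of a graph-dense sequence in $\cD(\widetilde S)$. Perturb them by less than $1/k$ in graph norm to obtain vectors $f_1,\dots,f_k$ that are linearly independent modulo $V$. Let $F$ be their span. On the direct sum $E=V\dotplus F$, define the Hermitian form
\[
h(v+f,v'+f')=a(v,v')+\ip{\widetilde Sf}{v'}+\ip{v}{\widetilde Sf'}+\ip{\widetilde Sf}{f'}.
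\]
The operator of this form maps $f\in F$ to the projection of $\widetilde Sf$ onto $E$. By Lemma~\ref{lem:graph}, applied in $\widetilde\cH$, its spectral measures converge to those of $\widetilde S$ as $k\to\infty$. Fix $k$ so that they are within distance $\delta/2$ of $\mu$. With $V_0=V\cap\cD(S)$, we have
\begin{equation}\label{eq:compat}
h(f,v)=\ip{f}{Sv},\qquad f\in F,\quad v\in V_0.
\end{equation}

Fix $m$ so large that the terms $l>m$ in \eqref{eq:metric} always contribute less than $\delta/4$. Put $G=V+SV_0+\spn\{g_1,\dots,g_m\}\subset\cH$. Since $\dim\cH=\infty$, there is a linear isometry $U:G+F\to\cH$ that is the identity on $G$. We claim that there are $y_1,\dots,y_k\in\cD(T)$ for which
\begin{equation}\label{eq:three}
\|y_j-Uf_j\|,\qquad a(y_j,v)-h(f_j,v),\qquad a(y_j,y_l)-h(f_j,f_l)
\end{equation}
are arbitrarily small, for all $j,l$ and all unit vectors $v\in V$.

Define $R:\cD(T)\to V$ and $r_j\in V$ by $\ip{Ry}{v}=a(y,v)$ and $\ip{r_j}{v}=h(f_j,v)$ for $v\in V$. Suppose that $(x,-v)\in\cH\oplus V$ is orthogonal to the graph of $R$. Then $\ip{Ty}{v}=\ip{y}{2x-Tv}$ for every $y\in\cD(T)$. Since $T^*=S$, this gives $v\in V_0$ and $x=Sv$. By \eqref{eq:compat}, $(x,-v)$ is also orthogonal to $(Uf_j,r_j)$. Hence $(Uf_j,r_j)$ lies in the closure of the graph of $R$, and we can make the first two quantities in \eqref{eq:three} as small as we wish.

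For this choice of the $y_j$, diagonalize the Hermitian matrix of remaining errors:
\[
h(f_j,f_l)-a(y_j,y_l)=\sum_{p=1}^k\sigma_pc_{jp}\overline{c_{lp}},\qquad\sigma_p=\pm1.
\]
For $p=1,\dots,k$ in turn, replace every $y_j$ by $y_j+c_{jp}z_n$. Here $z_n$ is given by Lemma~\ref{lem:small} for $\sigma=\sigma_p$ and the current space $Y=V+\spn\{y_j\}$. As $n\to\infty$, this step changes $a(y_j,y_l)$ by $\sigma_pc_{jp}\overline{c_{lp}}+o(1)$, and the other two quantities by $o(1)$. This proves the claim.

Let $V'=V+\spn\{y_j\}$, and extend a basis of $V$ by the $y_j$ in $V'$ and by the $f_j$ in $E$. By \eqref{eq:three}, the Gram matrix, the matrix of the form, and the inner products with $g_1,\dots,g_m$ for $(V',a)$ are arbitrarily close to those for $(E,h)$. The Gram matrix of $E$ is fixed and positive definite, so the spectral measures of $g_1,\dots,g_m$ depend continuously on these data. The lemma follows.
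\end{proof}

\subsection{General classification theorem}

\begin{theorem}[Limits of Hermitian DMD]\label{thm:class}
Let $S$ be a closed, densely defined, symmetric operator in a separable infinite-dimensional Hilbert space, and apply Hermitian DMD \eqref{eq:form} to $T=S^*$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every admissible sequence, each subsequence of $(\mu_{V_N})$ has a further subsequence that converges to a Naimark family of $S$.
\item If $S$ is semibounded with finite deficiency indices, then, for every admissible sequence, $\mu_{V_N}$ converges to the spectral measures of the Friedrichs extension.
\item For every other $S$, there are $\psi_1,\psi_2,\ldots\in\cD(T)$ such that the sequence $V_N=\spn\{\psi_1,\dots,\psi_N\}$ is admissible and every Naimark family of $S$ is the limit of a subsequence of $(\mu_{V_N})$.
\end{enumerate}
Consequently, $\mu_{g,N}$ converges weakly for every $g$ and every admissible sequence if and only if $S$ is maximal symmetric, or is semibounded with finite deficiency indices.
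\end{theorem}

\begin{proof}
By \eqref{eq:interior}, $H_Nu=P_NSu$ for $u\in V_N\cap\cD(S)$. Admissibility therefore gives \eqref{eq:graph} with $A=S$, and Lemma~\ref{lem:graph} proves (i). Part (ii) follows from Lemmas~\ref{lem:graph} and~\ref{lem:friedrichs}.

For (iii), choose a sequence $\mu^{(n)}$ that is dense among the Naimark families and repeats each term infinitely often. Choose also graph-dense sequences in $\cD(T)$ and in $\cD(S)$. Start with the zero space. At stage $n$, add the $n$th vector of each of these two sequences, and then enlarge the space by Lemma~\ref{lem:realize} with $\mu=\mu^{(n)}$ and $\delta=1/n$. Extending a basis at each stage produces the $\psi_j$. The final assertion follows from (i)--(iii) and (N2).
\end{proof}

\begin{corollary}\label{cor:flow}
Let $\Omega$ be bounded with smooth boundary, let $\dv b=0$, and let $S$ be given by \eqref{eq:L}. The families $\mu_{V_N}$ converge for every admissible sequence if and only if $b$ is tangent to $\partial\Omega$.
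\end{corollary}

\begin{proof}
If $b$ is tangent, the Koopman group is unitary on $L^2(\Omega)$ and preserves $C_c^\infty(\Omega)$. This space is then a core for its generator, so $S$ is self-adjoint. Otherwise, the outward normal component $\beta$ of $b$ takes both signs, since its integral is zero. Thus $\operatorname{Im}\ip{Tu}{u}=-\frac12\int_{\partial\Omega}\beta|u|^2$ takes both signs on smooth functions. By von Neumann's decomposition of $\cD(T)$, neither deficiency index vanishes. Testing on $e^{\pm i\xi\cdot x}u$, with $u\in C_c^\infty(\Omega)$ and $|\xi|$ large, shows that $S$ is not semibounded.
\end{proof}

\section{Polynomial dictionaries on a ball}\label{sec:ball}

The dictionary in Theorem~\ref{thm:class}(iii) was built to fail. We now turn to a standard one. Let $\Omega$ be the open unit ball of $\R^d$, $d\geq2$, and let $\Sigma$ be the unit sphere. Let $S$ be given by \eqref{eq:L}, with $b$ smooth on $\overline\Omega$. We take
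\[
V_N=\gamma\Pi_N,
\]
where $\Pi_N$ is the space of polynomials of degree at most $N$, and $\gamma$ is smooth and positive on $\overline\Omega$. This covers polynomials and Hermite functions. Through the map $u\mapsto\gamma u$, it also covers polynomials sampled with density $\gamma^2$.

Put $\beta(\omega)=\omega\cdot b(\omega)$ for $\omega\in\Sigma$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\{\omega\in\Sigma:\ \omega\cdot b(r\omega)\neq0\text{ for all }r\in[-1,1]\}.
\end{equation}
The set $\Gamma$ is open and symmetric. On it, $\beta(\omega)\beta(-\omega)<0$, so each such diameter joins an outflow point to an inflow point. For $\eps=\pm1$, let $\cD_\eps$ consist of the $f\in C^\infty(\overline\Omega)$ whose restriction to $\Sigma$ has compact support in $\Gamma$ and satisfies
\begin{equation}\label{eq:bc}
|\beta(-\omega)|^{1/2}f(-\omega)=\eps\,|\beta(\omega)|^{1/2}f(\omega).
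\end{equation}
We will prove \eqref{eq:graph} on $\cD_\eps$ when $(-1)^N=\eps$. The idea is to add to $f$ a small, highly oscillatory function that has the same boundary values as $f$ and is almost orthogonal to $TV_N$.

\subsection{Orthogonal polynomials}

Let $\cW_n=\Pi_n\ominus\Pi_{n-1}$ in $L^2(\Omega)$, with orthogonal projection $Q_n$. Let $\cY_n$ be the span of the spherical harmonics of degrees $n,n-2,\dots$, with orthogonal projection $\pi_n$ in $L^2(\Sigma)$. A subscript $\Sigma$ denotes the norm or inner product of $L^2(\Sigma)$. We say that $\phi$ has \textit{parity} $\eps$ if $\phi(-x)=\eps\phi(x)$. The spaces $\cW_n$ are classical \cite{DX}, and we derive the few identities that we need.

\begin{lemma}\label{lem:op}
Let $w\in\cW_n$ and $1\leq\alpha\leq d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\|w\|_\Sigma^2=(2n+d)\|w\|^2$, and restriction to $\Sigma$ maps $\cW_n$ bijectively onto $\cY_n$.
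\item For $p\in\cW_m$, the quantity $\ip{w}{\partial_\alpha p}$ equals $\ip{\omega_\alpha w}{p}_\Sigma$ if $m>n$, and zero if $m\leq n$.
\item Let $X_\alpha=\partial_\alpha-x_\alpha\,x\cdot\nabla$, a vector field tangent to $\Sigma$. If $n\geq1$, then $x_\alpha w\in\cW_{n+1}\oplus\cW_{n-1}$ and
\[
Q_{n-1}(x_\alpha w)=\frac{X_\alpha w+nx_\alpha w}{2n+d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $w(x)-(-1)^nw(-x)$ lies in $\cW_n\cap\Pi_{n-1}$, so $w$ has parity $(-1)^n$. In particular, $w|_\Sigma\in\cY_n$ and $x\cdot\nabla w-nw\in\Pi_{n-2}$. Integrating $\dv(x|w|^2)$ gives the identity in (a). Restriction is therefore injective, and $\dim\cW_n=\dim\cY_n$. Part (b) follows from orthogonality, after an integration by parts if $m>n$.

For (c), $x_\alpha w$ is orthogonal to $\Pi_{n-2}$, and to $\cW_n$ by parity. The polynomial $X_\alpha w+nx_\alpha w$ lies in $\Pi_{n-1}$. If $p\in\Pi_{n-1}$, then $X_\alpha p+(n-1)x_\alpha p\in\Pi_{n-1}$. Since $\dv X_\alpha=-(d+1)x_\alpha$, we obtain
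\[
\ip{X_\alpha w}{p}=-\ip{w}{X_\alpha p}+(d+1)\ip{w}{x_\alpha p}=(n+d)\ip{x_\alpha w}{p}.
\]
Adding $n\ip{x_\alpha w}{p}$ to both sides proves the formula.
\end{proof}

For $\phi\in L^2(\Sigma)$, let $Z_n\phi$ be the element of $\cW_n$ whose restriction to $\Sigma$ is $\pi_n\phi$. Then $\|Z_n\|=(2n+d)^{-1/2}$. We set $Z_n=0$ for $n<0$ and write $\jb n=1+|n|$. Expanding in spherical harmonics shows that, if $n\geq0$ and $\phi$ has parity $(-1)^n$, then
\begin{equation}\label{eq:tail}
\|\phi-\pi_n\phi\|_\Sigma\leq\jb n^{-1}\|\phi\|_{H^1(\Sigma)}.
\end{equation}

Let $\T=\R/2\pi\Z$. A \textit{symbol of parity} $\eps$ is a smooth function
\[
W(\theta,\omega)=\sum_{k\in\Z}W_k(\omega)e^{ik\theta}
\]
on $\T\times\Sigma$ such that $W(\theta+\pi,-\omega)=\eps W(\theta,\omega)$. If $(-1)^N=\eps$, then $W_k$ has parity $(-1)^{N+k}$, and we define
\[
\cZ_NW=\sum_{k\in\Z}Z_{N+k}W_k\in L^2(\Omega).
\]
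For a function $F$ on $\overline\Omega$, put $F^\sharp(\theta,\omega)=F(\omega\cos\theta)$. The next lemma says that multiplication by $F$ acts on symbols as multiplication by $F^\sharp$.

\begin{lemma}\label{lem:symbol}
Let $F\in C^\infty(\overline\Omega)$, let $W$ be a symbol of parity $\eps$, and let $r\geq2$. There is a constant $C$ such that, for all $n\geq0$ and all $N\geq1$ with $(-1)^N=\eps$,
\begin{align}
\|F\cZ_NW-\cZ_N(F^\sharp W)\|&\leq CN^{-3/2},\label{eq:mult}\\
\|Q_n(F\cZ_NW)\|&\leq CN^{-1/2}\jb{N-n}^{-r}.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
We first show that, for $n\in\Z$ and $\phi$ of parity $(-1)^n$,
\begin{equation}\label{eq:threeterm}
\|x_\alpha Z_n\phi-\tfrac12(Z_{n+1}+Z_{n-1})(\omega_\alpha\phi)\|\leq C\jb n^{-3/2}\|\phi\|_{H^1(\Sigma)}.
\end{equation}
This is trivial for $n\leq0$. For $n\geq1$, \eqref{eq:tail} allows us to assume that $\phi\in\cY_n$. By Lemma~\ref{lem:op}(c), the difference on the left is then
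\[
(Z_{n-1}-Z_{n+1})\frac{X_\alpha\phi-\frac d2\omega_\alpha\phi}{2n+d},
\]
which proves \eqref{eq:threeterm}.

We have $\|W_k\|_{H^1(\Sigma)}\leq C\jb k^{-3}\|W\|_{C^4}$ and $\jb{N+k}^{-1}\leq\jb k/N$. Summing \eqref{eq:threeterm} over $n=N+k$ gives
\[
\|x_\alpha\cZ_NW-\cZ_N(\omega_\alpha\cos\theta\,W)\|\leq CN^{-3/2}\|W\|_{C^4},
\]
where $C$ depends only on $d$. Hence, for $\xi\in\R^d$, the derivative of
\[
s\mapsto e^{i(1-s)\xi\cdot x}\,\cZ_N(e^{is\xi\cdot\omega\cos\theta}W),\qquad 0\leq s\leq1,
\]
has norm at most $C(1+|\xi|)^5N^{-3/2}\|W\|_{C^4}$. This proves \eqref{eq:mult} for $F=e^{i\xi\cdot x}$, with a constant that grows polynomially in $\xi$. A general $F$ extends to a function in $C_c^\infty(\R^d)$, and Fourier inversion gives \eqref{eq:mult}.

For \eqref{eq:decay}, the rapid decay of the $W_k$ gives $\|Q_m\cZ_NW\|\leq CN^{-1/2}\jb{N-m}^{-r}$. If $p$ is a polynomial of degree less than $|n-m|$, then $Q_npQ_m=0$. Approximating $F$ uniformly by such polynomials, Jackson's theorem gives $\|Q_nFQ_m\|\leq C\jb{n-m}^{-r}$. Summing over $m$ completes the proof.
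\end{proof}

\subsection{The boundary condition}

We construct the oscillatory correction by factorizing the radial component of $b$ along each diameter. This is Szeg\H o's factorization of a weight on the circle \cite[Chapter X]{szego}, with $\omega$ as a parameter.

\begin{lemma}\label{lem:corrector}
Let $f\in\cD_\eps$. There are $u_N\in V_N$ such that $u_N\to f$ and $H_Nu_N\to Tf$ in $L^2(\Omega)$, as $N\to\infty$ with $(-1)^N=\eps$.
\end{lemma}

\begin{proof}
\textit{Step 1: the symbol.} Put $\tilde b=\gamma^2b$ and $\kappa(\theta,\omega)=\omega\cdot\tilde b(\omega\cos\theta)$. On $\T\times\Gamma$, the function $\log|\kappa|$ is smooth, real, even in $\theta$, and invariant under $(\theta,\omega)\mapsto(\theta+\pi,-\omega)$. Its Fourier coefficients $c_k(\omega)=c_{-k}(\omega)$ are real. The smooth function
\[
\chi(\theta,\omega)=\tfrac12c_0(\omega)+\sum_{k\geq1}c_k(\omega)e^{ik\theta}
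\]
has the same invariance, is real at $\theta=0$, and satisfies $|\kappa|=e^{\chi+\overline\chi}$. Define
\[
W(\theta,\omega)=|\beta(\omega)|^{1/2}f(\omega)\,e^{-\overline{\chi(\theta,\omega)}}
\]
for $\omega\in\Gamma$, and $W=0$ otherwise. By \eqref{eq:bc}, $W$ is a symbol of parity $\eps$. Since $\kappa(0,\cdot)=\gamma^2\beta$ and $\kappa e^{-\overline\chi}=\operatorname{sgn}(\beta)e^{\chi}$, we have
\begin{equation}\label{eq:WH}
W(0,\cdot)=(f/\gamma)|_\Sigma,\qquad W_k=0\ \ (k>0),\qquad(\kappa W)_k=0\ \ (k<0).
\end{equation}
Let $w_N=\cZ_NW$. Then $w_N\in\Pi_N$ by \eqref{eq:WH}, and $\|w_N\|=O(N^{-1/2})$ by \eqref{eq:decay}. By dominated convergence,
\begin{equation}\label{eq:trace}
w_N|_\Sigma=\sum_{k=-N}^0\pi_{N+k}W_k\longrightarrow(f/\gamma)|_\Sigma\quad\text{in }H^1(\Sigma).
\end{equation}

\textit{Step 2: almost orthogonality.} We claim that
\begin{equation}\label{eq:orth}
|\ip{w_N}{\tilde b\cdot\nabla p}|\leq CN^{-1/4}\|p\|,\qquad p\in\Pi_N.
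\end{equation}
For $0\leq n<N$, put $\eta_n=\sum_\alpha\omega_\alpha\,Q_n(\tilde b_\alpha w_N)|_\Sigma$. Lemma~\ref{lem:op}(b) gives
\[
\ip{w_N}{\tilde b\cdot\nabla p}=\sum_{0\leq n<m\leq N}\ip{\eta_n}{Q_mp}_\Sigma.
\]
By Lemma~\ref{lem:op}(a) and the Cauchy--Schwarz inequality in $m$,
\begin{equation}\label{eq:sum}
|\ip{w_N}{\tilde b\cdot\nabla p}|\leq(2N+d)^{1/2}\|p\|\sum_{n=0}^{N-1}(N-n)^{1/2}\|\eta_n\|_\Sigma.
\end{equation}
We bound $\eta_n$ in two ways. By \eqref{eq:mult} and Lemma~\ref{lem:op}(a),
\[
Q_n(\tilde b_\alpha w_N)|_\Sigma=\pi_n(\tilde b_\alpha^\sharp W)_{n-N}+O(N^{-1})
\]
in $L^2(\Sigma)$, uniformly in $n$. By \eqref{eq:tail}, removing $\pi_n$ costs at most $C\jb n^{-1}\jb{N-n}^{-1}\leq C/N$. Since $\sum_\alpha\omega_\alpha\tilde b_\alpha^\sharp=\kappa$, it follows from \eqref{eq:WH} that
\[
\eta_n=(\kappa W)_{n-N}+O(N^{-1})=O(N^{-1}).
\]
On the other hand, \eqref{eq:decay} and Lemma~\ref{lem:op}(a) give $\|\eta_n\|_\Sigma\leq C(N-n)^{-8}$. Together, the two bounds yield $\|\eta_n\|_\Sigma\leq CN^{-3/4}(N-n)^{-2}$. Inserting this into \eqref{eq:sum} proves \eqref{eq:orth}.

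\textit{Step 3: conclusion.} Choose $p_N\in\Pi_N$ with $p_N\to f/\gamma$ in $C^1(\overline\Omega)$. Let $q_N$ be the sum of $p_N$ and the harmonic extension of $(w_N-p_N)|_\Sigma$. Then $q_N\in\Pi_N$ and $q_N=w_N$ on $\Sigma$. By \eqref{eq:trace}, $q_N\to f/\gamma$ in $H^1(\Omega)$.

Put $f_N=\gamma q_N$, $z_N=\gamma w_N$ and $u_N=f_N+z_N$. Then $u_N\to f$ and $Tf_N\to Tf$ in $L^2(\Omega)$. Since $f_N-z_N\in H_0^1(\Omega)\subset\cD(S)$, equation \eqref{eq:interior} gives
\[
a(u_N,v)=a(f_N-z_N,v)+2a(z_N,v)=\ip{Tf_N}{v}+\ip{z_N}{Tv},\qquad v\in V_N.
\]
For $v=\gamma p$, we have $\gamma Lv=\tilde b\cdot\nabla p+\gamma(L\gamma)p$. By \eqref{eq:orth} and the bound on $\|w_N\|$, we obtain $|\ip{z_N}{Tv}|\leq CN^{-1/4}\|v\|$. Thus $\|H_Nu_N-P_NTf_N\|\leq CN^{-1/4}$. Since $P_N\to I$ strongly, $H_Nu_N\to Tf$.
\end{proof}

\subsection{The antipodal gluing theorem}

We define the \textit{glued flow} $\Phi_t$ as follows, in both directions of time. A trajectory obeys \eqref{eq:system} inside $\Omega$. If it reaches $\omega\in\Gamma$, it jumps to $-\omega$ and continues. If it reaches $\Sigma\setminus\Gamma$, it ceases to be defined.

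Equivalently, let $\widehat\Omega$ be $\Omega\cup\Gamma$ with antipodal points of $\Gamma$ identified. Topologically, this is an open subset of real projective space. Near the seam, we use the charts $(s,\omega)\mapsto\Phi_s(\omega)$, where $\omega\in\Gamma$ is an outflow point and $|s|$ is small. In these charts $b=\partial_s$, so $\Phi_t$ is the maximal local flow of a smooth vector field on $\widehat\Omega$.

Let $\Omega_t$ be the open set of $x\in\Omega$ for which $\Phi_t(x)$ is defined and lies in $\Omega$, and let $\nu_t(x)$ be the number of jumps on the way. Then $\Phi_t:\Omega_t\to\Omega_{-t}$ is a diffeomorphism, and
\begin{equation}\label{eq:U}
U_t^\eps g=\eps^{\nu_t}\,|\det D\Phi_t|^{1/2}\,g\circ\Phi_t
\end{equation}
defines a unitary map from $L^2(\Omega_{-t})$ onto $L^2(\Omega_t)$. We extend functions by zero to all of $\Omega$.

\begin{theorem}[Antipodal gluing]\label{thm:ball}
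Let $\Omega$ be the unit ball of $\R^d$, $d\geq2$, and let $b$ and $\gamma>0$ be smooth on $\overline\Omega$. Let $H_N$ be the Hermitian DMD operator \eqref{eq:form} for \eqref{eq:L} on $V_N=\gamma\Pi_N$. In \textup{(i)} and \textup{(ii)}, fix $\eps=\pm1$ and let $N\to\infty$ with $(-1)^N=\eps$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $t\in\R$ and $g\in L^2(\Omega_{-t})$, we have $e^{itH_N}P_Ng\to U_t^\eps g$ in $L^2(\Omega)$.
\item If $\Omega_t$ has full measure for every $t$, then $U_t^\eps=e^{itH^\eps}$ for a self-adjoint operator $H^\eps$. For every $g\in L^2(\Omega)$, the measures $\mu_{g,N}$ converge weakly to the spectral measure of $H^\eps$ with respect to $g$.
\item If the set $\Gamma$ in \eqref{eq:Gamma} is nonempty, then the full sequence $(\mu_{g,N})_{N\geq1}$ has no weak limit, for all $g$ in an open dense subset of $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

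\begin{proof}
For (i), it suffices by density to take $g\in C_c^\infty(\Omega_{-t})$. Let $I$ be a compact interval, slightly larger than the one between $0$ and $t$, such that $\Phi_{-\tau}$ is defined on $\operatorname{supp}g$ for $\tau\in I$. Define $u(\tau)$ by the right-hand side of \eqref{eq:U} with $t=\tau$. The supports $\Phi_{-\tau}(\operatorname{supp}g)$ stay in a compact subset of $\widehat\Omega$, so $u$ vanishes near $\Sigma\setminus\Gamma$. In $\Omega$, the function $u$ is smooth and solves $\partial_\tau u=Lu$.

In a chart at the seam, Lebesgue measure is $m(s,\omega)\dd s\dd\omega$. The density $m$ is smooth and positive up to $s=0$ from either side, with $m(0^-,\omega)=|\beta(\omega)|$ and $m(0^+,\omega)=|\beta(-\omega)|$. Consider the function that equals $m^{1/2}u$ for $s<0$ and $\eps m^{1/2}u$ for $s>0$. By \eqref{eq:U}, it depends locally only on $(s+\tau,\omega)$, so it extends smoothly across $s=0$. Hence $u$ is smooth up to $\Sigma$ and satisfies \eqref{eq:bc}. That is, $u(\tau)\in\cD_\eps$ for $\tau$ between $0$ and $t$.

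Let $\widetilde A$ be any self-adjoint extension of $T|_{\cD_\eps}$, possibly in a larger space. Then $\partial_\tau u=i\widetilde Au$, so $e^{-i\tau\widetilde A}u(\tau)$ is constant and $e^{it\widetilde A}g=U_t^\eps g$. Lemmas~\ref{lem:graph} and~\ref{lem:corrector}, together with polarization, now show that $e^{itH_N}P_Ng\to U_t^\eps g$ weakly. The convergence is strong because $\|e^{itH_N}P_Ng\|\leq\|g\|=\|U_t^\eps g\|$.

In (ii), the $U_t^\eps$ form a unitary group on $L^2(\Omega)$. It is strongly continuous, as one checks on $C_c^\infty(\Omega)$. By (i), the Fourier transforms of the $\mu_{g,N}$ converge pointwise to $\ip{U_t^\eps g}{g}$. Stone's theorem and L\'evy's continuity theorem give the claim.

For (iii), take $\omega\in\Gamma$, a small $t>0$, and a nonzero $g_0$ supported very close to $\Phi_{t/2}(\omega)$. Exactly one jump occurs in \eqref{eq:U}, so $U_t^{-}g_0=-U_t^{+}g_0\neq0$. Let $Y_+$ and $Y_-$ be weak operator limits of $e^{itH_N}P_N$ along subsequences of even and odd $N$. By (i), $Y_+\neq Y_-$. If $\mu_{g,N}$ converges weakly, then $\ip{(Y_+-Y_-)g}{g}=0$. This continuous quadratic form is not identically zero, so its zero set is closed and has empty interior.
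\end{proof}

\begin{remark}
If $b(x_0)\neq0$, then \textup{(iii)} applies, after rescaling, to every sufficiently small ball centered at $x_0$: take the diameter parallel to $b(x_0)$. The theorem does not describe what happens after a trajectory reaches $\Sigma\setminus\Gamma$, and we leave this open.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The classical harmonic oscillator on an off-center disc}

Let $d=2$, $\gamma=1$ and $c>0$. The field $b(x)=(-x_2,x_1-c)$ is rotation with unit frequency about the point $\mathbf c=(c,0)$. The spaces $\Pi_N$ are invariant under $T$, so unconstrained EDMD is exact and has the eigenvalues $-N,\dots,N$. The observable
\[
g(x)=x_1-c+ix_2,\qquad\|g\|^2=\tfrac\pi2(1+2c^2),
\]
belongs to $\Pi_1$ and satisfies $Tg=g$. Its only frequency is $1$.

\begin{proposition}\label{prop:osc}
The measures $\mu_{g,N}/\|g\|^2$ converge weakly to a probability measure $\mu^+$ along even $N$, and to a probability measure $\mu^-$ along odd $N$. These satisfy
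\[
\mu^\pm(\{1\})=\frac{\max(1-c,0)^4}{1+2c^2},\qquad\mu^-(\{0\})=0<\mu^+(\{0\}).
\]
If $c\neq1$, both are absolutely continuous on $\R\setminus\{0,1\}$. If $c=1$, then $\mu^+(\{0\})=64/(9\pi^2)$, and the even and odd limits for every observable are supported on $2\Z$.
\end{proposition}

\begin{proof}
We have $\omega\cdot b(r\omega)=-c\omega_2$, so $\Gamma=\Sigma\setminus\{(\pm1,0)\}$. If $c<1$, the disc $|x-\mathbf c|<1-c$ is invariant and has no jumps. It contributes mass $\pi(1-c)^4/2$ at frequency $1$.

Almost every other trajectory enters at a point $\omega=(\omega_1,\omega_2)$ with $\omega_2>0$ and leaves at $(\omega_1,-\omega_2)$. It jumps to $(-\omega_1,\omega_2)$, leaves again at $-\omega$, and jumps back to $\omega$. It is therefore closed and consists of two arcs, and Theorem~\ref{thm:ball}(ii) applies. We label these orbits by $y=|\omega_1|\in(0,1)$. The two arcs have radii $\rho$ with $\rho^2=1+c^2\pm2cy$. Hence Lebesgue measure is $\rho\dd\rho\dd t=c\dd y\dd t$, and $\Phi_t$ preserves it.

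The time spent on an arc is the angle that it subtends at $\mathbf c$. By symmetry, the period $\tau(y)$ is twice the angle between $\omega-\mathbf c$ and $-\omega-\mathbf c$, so that
\[
\cot\frac{\tau(y)}2=\frac{c^2-1}{2c\sqrt{1-y^2}}.
\]
After multiplying functions by $\eps$ on one arc of each orbit, $U_t^\eps$ becomes translation on circles of length $\tau(y)$. Its frequencies are $2\pi k/\tau(y)$, $k\in\Z$. If $c\neq1$, then $\tau'$ does not vanish on $(0,1)$, so each $k\neq0$ contributes an absolutely continuous measure. If $c=1$, then $\tau=\pi$, which is Thales' theorem, and all frequencies lie in $2\Z$.

Finally, since $g=-iLg$, the time integral of $g$ over either arc is $-2\sqrt{1-y^2}$. The mass at frequency zero is therefore
\[
4c(1+\eps)^2\int_0^1\frac{1-y^2}{\tau(y)}\dd y.
\]
This vanishes for $\eps=-1$, and it equals $32/(3\pi)$ for $\eps=c=1$. Dividing by $\|g\|^2$ finishes the proof.
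\end{proof}

Thus, for $c=1$, the mass that Hermitian DMD places near the true frequency tends to zero. The fraction placed near frequency zero tends to about $72\%$ for even degrees and to zero for odd degrees.

\subsection{The Schr\"odinger operator on a square}

The experiment in \cite[Section 5]{BC} samples $-\frac12\Delta+\frac12|x|^2$ on $\Omega=(-5,5)^2$. The dictionary consists of the Gaussians $e^{-3|x-\xi|^2}$, with centers $\xi$ on a uniform $n\times n$ grid in $[-4,4]^2$, where $n=20$. We keep the width fixed and refine the grid.

\begin{proposition}
As $n\to\infty$, the spectral measures of Hermitian DMD for this dictionary converge weakly, for every $g\in L^2(\Omega)$, to those of $-\frac12\Delta+\frac12|x|^2$ with Dirichlet conditions on $\partial\Omega$.
\end{proposition}

\begin{proof}
Let $S_1$ be the closure of $-\frac12\partial_x^2+\frac12x^2$ on $C_c^\infty(-5,5)$. It is semibounded with deficiency indices $(2,2)$. Its adjoint has domain $H^2(-5,5)$, and its Friedrichs extension $D_1$ has Dirichlet conditions.

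The functions that are $H^2$ limits of elements of the one-dimensional Gaussian spaces form a closed subspace. This subspace contains $e^{-3(x-\xi)^2}$ for every $\xi\in[-4,4]$. Differentiating at $\xi=0$ shows that it contains $p(x)e^{-3x^2}$ for every polynomial $p$, so it is all of $H^2(-5,5)$. The one-dimensional spaces are therefore admissible. By Lemma~\ref{lem:friedrichs}, their Hermitian DMD operators $h_n$ satisfy \eqref{eq:graph} with $A=D_1$.

By \eqref{eq:form}, the two-dimensional operator is $h_n\otimes I+I\otimes h_n$. It satisfies \eqref{eq:graph} on the algebraic tensor product $\cD(D_1)\otimes\cD(D_1)$, which is a core for the Dirichlet operator on $\Omega$. Lemma~\ref{lem:graph} completes the proof.
\end{proof}

This proof uses the product structure of the dictionary, and admissibility alone would not suffice. Indeed, the two-dimensional operator satisfies $S\geq1$. If $u_\lambda\neq0$ solves $S_1^*u_\lambda=\lambda u_\lambda$, then the functions $u_\lambda(x_1)u_{-\lambda}(x_2)$, $\lambda\in\R$, are linearly independent and lie in $\ker T$. The deficiency indices are thus infinite. By Theorem~\ref{thm:class}(iii), another admissible dictionary for the same operator on the same square has every self-adjoint boundary condition as a limit point.

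\end{document}
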